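# The Phase Diagram of Constant Step Size Federated Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when FedAvg with many local steps converges on least squares problems, without any restriction on the step size. For $N$ heterogeneous clients and $H$ local steps, we compute the Lyapunov exponent of the global iterates from single-client quantities, up to an error $O(\sqrt{H\log H})$ that is uniform in $N$. The formula shows that averaging can destroy convergence: with identical convex clients, FedAvg can diverge almost surely although each client converges alone and minibatch SGD converges too. The threshold for this to happen is that single-client SGD has tail index one. We also find the tail index of FedAvg's stationary distribution and the exact exponent of its speed-up in $N$. For identical clients, the phase diagram extends to every finite data set, at almost every step size.

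## 1 INTRODUCTION

In federated averaging (FedAvg) (McMahan et al., 2017), $N$ clients each run $H$ steps of SGD, and a server averages the results. Mangold et al. (2025) studied this algorithm as a Markov chain. They proved that it has a unique stationary distribution, expanded its bias, and showed that its variance scales as $1/N$ to first order.

Their convergence proof has two steps, as do most analyses of FedAvg. First, local updates contract in mean square, because the step size is below the inverse curvature of every sample. Second, averaging preserves the contraction, by Jensen's inequality. The first step excludes Gaussian features. It also excludes the large step sizes at which SGD still converges, to a heavy-tailed limit (Gürbüzbalaban et al., 2021). The second step ignores the effect of $N$. This leaves open when the stationary distribution exists, and whether averaging helps or harms.

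We answer these questions for quadratic losses. Our contributions are the following.

- **A formula for the Lyapunov exponent.** Its sign decides between convergence and divergence. Our formula holds for every step size, every $N$ and heterogeneous clients, under a small-ball condition on the data (Theorem 1). The error term is optimal up to a factor $\sqrt{\log H}$.
- **A sharp threshold for the safety of averaging.** For identical clients, the exponent per local step depends to leading order only on $r=(\log N)/H$, and need not be monotone in $r$. Suppose that SGD and gradient descent both converge. If SGD has tail index $\alpha>1$, FedAvg converges for all $N$ once $H$ is large. If $\alpha<1$, it diverges in an explicit window of values of $r$ (Theorem 3). Every problem with centered Gaussian features has step sizes of the second kind.
- **Tails and speed-up.** We identify the tail index of the stationary distribution and the power of $N$ at which the stationary error scales (Theorems 4 and 5).
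- **Extensions.** For identical clients, we remove the small-ball condition for finite data sets (Theorem 6). The exponent also decides whether FedAvg can converge to an interpolating minimizer of a non-convex loss (Proposition 3).

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $x_+=\max(x,0)$, and $\log^\pm x=(\pm\log x)_+$. The concentration function of a real random variable is $\mathcal L(X,z)=\sup_a\mathbb P(|X-a|\le z)$. The letters $C$ and $\delta$ denote positive constants that may change from line to line. They may depend on the dimension, the step size and the constants in our assumptions. Unless stated otherwise, they do not depend on $N$ or $H$.

## 2 PRELIMINARIES

**Federated Averaging.** Client $c$ draws independent copies of a pair $(A_c,b_c)$, where $A_c$ is a symmetric positive semi-definite $d\times d$ matrix. Its sample loss is $\frac12\langle\theta,A_c\theta\rangle-\langle b_c,\theta\rangle$. Linear regression corresponds to $A_c=xx^\top$ and $b_c=yx$. Different clients draw independently.

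A local step of size $\gamma>0$ maps $\theta$ to $G\theta+\gamma b_c$, with $G=\mathrm{Id}-\gamma A_c$. Let $\Pi_{c,n}=G_{c,n}\cdots G_{c,1}$ be a product of $n$ independent such matrices. The global iterates satisfy
$$\theta_t=M_t\theta_{t-1}+q_t,$$
where the pairs $(M_t,q_t)$ are i.i.d. and $M_t$ is distributed as $M=\frac1N\sum_{c=1}^N\Pi_{c,H}$.

**Assumptions.**

**A1 (Moments).** For each $p\ge1$ there is $\mu_p<\infty$ such that $\mathbb E(\|A_c\|+\|b_c\|)^p\le\mu_p$ for all $c$.

**A2 (Small Ball).** There are $\varsigma>0$ and $\beta\in(0,1]$ such that $\mathcal L(\langle u,A_cv\rangle,z)\le\varsigma z^\beta$ for all $c$, all $z>0$ and all unit vectors $u,v$.

In linear regression, A2 holds with $\beta=1/2$ if the densities of the features are bounded by a multiple of a non-degenerate Gaussian density (Carbery and Wright, 2001). This covers finite Gaussian mixtures and bounded densities with bounded support. Conditioning on all samples but one extends it to minibatches.

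**Lyapunov Exponents.** With $P_t=M_t\cdots M_1$, the Lyapunov exponent of FedAvg is
$$\lambda_{N,H}=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|P_t\|=\inf_t\tfrac1t\,\mathbb E\log\|P_t\|.$$

**Proposition 1 (Dichotomy).** *Assume A1. If $\lambda_{N,H}<0$, FedAvg has a unique stationary distribution $\pi_{N,H}$, and $\theta_t$ converges to it in law from every $\theta_0$. If $\lambda_{N,H}>0$, then for Lebesgue-almost every $\theta_0$, $\|\theta_t\|$ grows exponentially almost surely.*

This is classical (Bougerol and Picard, 1992), and we recall the argument in Appendix A.1. We say that FedAvg *converges* in the first case and *diverges* in the second.

We will express $\lambda_{N,H}$ through three quantities that involve a single client:
$$\Lambda_c(s)=\lim_n\tfrac1n\log\mathbb E\|\Pi_{c,n}\|^s,\qquad \lambda_c=\lim_n\tfrac1n\mathbb E\log\|\Pi_{c,n}\|,\qquad \rho_c=\|\mathrm{Id}-\gamma\mathbb EA_c\|.$$
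The function $\Lambda_c$ is convex on $[0,\infty)$ and vanishes at $0$. By Jensen's inequality, $\lambda_c$ and $\log\rho_c$ are both at most $\Lambda_c(1)$. On client $c$ alone, SGD converges if $\lambda_c<0$, and gradient descent converges if $\rho_c<1$.

## 3 RELATED WORK

**Analysis of FedAvg.** Standard guarantees require small step sizes (Khaled et al., 2020; Woodworth et al., 2020). Mangold et al. (2025) work in the same regime, extending the Markov chain analysis of Dieuleveut et al. (2020). Khandelwal et al. (2026) report that federated training of neural networks reaches an edge of stability, which motivates the study of larger steps.

**Stability and Heavy Tails.** Wu et al. (2018) studied the mean-square stability of SGD, and Chemnitz and Engel (2025) its Lyapunov exponent. Gürbüzbalaban et al. (2021) and Hodgkinson and Mahoney (2021) derived heavy tails for SGD from the theory of Kesten (1973).

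Two works are closest to ours. Gürbüzbalaban et al. (2022) study decentralized SGD with communication at every step, and find that coupling can make tails heavier or lighter. Sharma et al. (2026) give an exact *mean-square* stability condition for local SGD with outer momentum. They show that the number of workers it requires can be exponential in $H$. In our criterion, mean-square stability corresponds to the single value $s=2$. It is sufficient for convergence but not necessary, and it cannot detect the harmful effect of averaging.

**Random Energy Models.** For $d=1$ and identical clients, $M$ is a normalized partition function of a random energy model (Derrida, 1981; Ben Arous et al., 2005) with signed weights. Its three phases parallel those known at complex temperature (Derrida, 1991; Kabluchko and Klimovsky, 2014). In ecology, it is known that pooling decaying populations can produce growth (Jansen and Yoshimura, 1998).

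For matrices, the size of $M$ only bounds the exponent from above. Our main task is the matching lower bound, which must exclude cancellations between clients and between rounds. The use of connecting steps to multiply norms of blocks is standard (Feng, 2009).

## 4 LYAPUNOV EXPONENT OF FEDAVG

### 4.1 Heterogeneous Clients

For $y\in\mathbb R$, define
$$J_c(y)=\max_{0\le s\le2}\{sy-H\Lambda_c(s)\}.$$
Let $y_\star$ be the largest solution of
$$\sum_{c=1}^Ne^{-J_c(y)}=1.$$
Let $s_c$ be the smallest maximizer in $J_c(y_\star)$, and set
$$\Gamma=\sum_{c:\,s_c\ge1}(\mathrm{Id}-\gamma\mathbb EA_c)^H,\qquad \Psi_{N,H}=\log\frac{\|\Gamma\|+e^{y_\star}}{N}.$$
Here $e^{y_\star}$ is the scale of the fluctuations of $\sum_c\Pi_{c,H}$, and $\Gamma$ is their center. The expectation of a client with $s_c<1$ comes from events too rare to occur in a typical round, so it is left out of $\Gamma$.

**Theorem 1 (Lyapunov Exponent).** *Assume A1 and A2, and let $\gamma>0$. For all $N,H\ge1$,*
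$$-C\sqrt{H\log(2H)}\le\lambda_{N,H}-\Psi_{N,H}\le C\sqrt H.$$

We prove this theorem in Appendix A. The main term is in general of order $H$.

An error of order $\sqrt H$ is unavoidable. Take $d=1$ and two identical clients, and let $\sigma^2=\operatorname{Var}\log|G|$. Inequality (3) below and the central limit theorem give $\lambda_{2,H}=H\lambda_1+\sigma\sqrt{H/\pi}+o(\sqrt H)$. On the other hand, $\Psi_{2,H}=H\lambda_1+\sigma\sqrt{2H\log2}+o(\sqrt H)$.

**Corollary 1 (Least Stable Client).** *Under A1 and A2,*
$$\big|\lambda_{N,H}-H\max_c\lambda_c\big|\le C\sqrt{H\log(2NH)}+C\log N.$$

Thus, when $\log N=o(H)$, one diverging client makes the whole federation diverge.

### 4.2 Identical Clients

Suppose now that all clients have the same distribution, and drop the index $c$. For $r\ge0$, define
$$\phi_r(s)=\frac{\Lambda(s)+(1-s)r}{s},\qquad \psi(r)=\min\Big\{\inf_{0<s\le1}\phi_r(s),\ \max\Big(\log\rho,\min_{1\le s\le2}\phi_r(s)\Big)\Big\}.$$

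**Theorem 2 (Phase Diagram).** *Assume A1 and A2, with identical clients. For all $N,H\ge1$,*
$$\Big|\frac{\lambda_{N,H}}H-\psi\Big(\frac{\log N}H\Big)\Big|\le C\sqrt{\frac{\log(2H)}H}.$$
*Moreover, $\psi(0)=\lambda$, $\max_r\psi(r)=\Lambda(1)$, and $\psi(r)\to\log\rho$ as $r\to\infty$.*

The results of this subsection are proved in Appendix B. As clients are added, the exponent moves from that of SGD to that of gradient descent. On the way it reaches $\Lambda(1)$, which is at least as large as both.

There are three phases:

- If $\psi=\phi_r(s)$ with $s<2$, the average is dominated by the most extreme clients.
- If $\psi=\phi_r(2)$, it is dominated by fluctuations of central limit size.
- If $\psi=\log\rho$, it is dominated by its mean.

When $\lambda<0$, let $\alpha=\sup\{s:\Lambda(s)<0\}$ be the tail index of SGD.

**Theorem 3 (Threshold for Safe Averaging).** *Assume A1 and A2, with identical clients, $\lambda<0$ and $\rho<1$.*

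*(a) If $\alpha>1$, there is $H_0$ such that FedAvg converges for all $H\ge H_0$ and all $N$.*

*(b) If $\alpha<1$, define*
$$r_-=\sup_{0<s<1}\frac{-\Lambda(s)}{1-s},\qquad r_+=\inf_{1<s\le2}\frac{\Lambda(s)}{s-1}.$$
*Then $0<r_-<r_+<\infty$. Fix $\epsilon>0$, let $H$ be large enough, and set $r=(\log N)/H$. FedAvg diverges if $r_-+\epsilon\le r\le r_+-\epsilon$. It converges if $r\le r_--\epsilon$ or $r\ge r_++\epsilon$.*

Inside the window, the clients converge if they never communicate. They also converge if they communicate at every step, since then $\mathbb E\|M\|\le\rho+C/\sqrt N<1$. They diverge if they communicate every $H$ steps. The next result shows that this occurs on standard problems.

**Proposition 2 (Gaussian Features).** *Let $A=xx^\top$ with $x\sim\mathcal N(0,\Sigma)$, for any $d$ and any $\Sigma\succ0$.*

*(a) There is a non-empty open set of step sizes for which $\lambda<0$, $\rho<1$ and $\alpha<1$.*

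*(b) There are $H$ and an interval of step sizes for which one client converges, but FedAvg with two clients diverges.*

As an illustration, take $d=1$ and $\Sigma=1$, so that $\Lambda(s)=\log\mathbb E|1-\gamma x^2|^s$. Numerically, SGD converges up to $\gamma\approx2.42$, and $\alpha<1$ from $\gamma\approx1.05$. Gradient descent converges up to $\gamma=2$. Case (b) of Theorem 3 therefore covers almost half of the step sizes at which gradient descent converges.

## 5 TAILS AND SPEED-UP

In this section, the clients are identical and $\theta^\star$ minimizes their expected loss. We assume that gradient noise is non-degenerate.

**A3 (Gradient Noise).** For all $\theta$, all $z>0$ and all unit vectors $u$, $\mathcal L(\langle u,A\theta-b\rangle,z)\le\varsigma z^\beta$.

This holds in linear regression if the density of $(x,y)$ is bounded by a multiple of a non-degenerate Gaussian density. We consider the regime
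$$H\to\infty,\qquad (\log N)/H\to r\in[0,\infty),\qquad\psi(r)<0.\tag{1}$$

**Theorem 4 (Tail Index).** *Assume A1–A3 and (1). Then FedAvg converges for large $H$, and*
$$\sup\Big\{p:\int\|\theta\|^p\,\pi_{N,H}(\mathrm d\theta)<\infty\Big\}\longrightarrow\alpha(r):=\sup\{s>0:\Lambda(s)<(s-1)r\}.$$

**Theorem 5 (Speed-Up Exponent).** *Assume A1–A3, (1) and $N\to\infty$. For $\theta\sim\pi_{N,H}$, the ratio $\log\|\theta-\theta^\star\|/\log N$ converges in probability to $\chi(r)$, where*
$$\chi(r)=\inf_{0<s\le2}\frac{1+\Lambda(s)_+/r}{s}-1\quad\text{for }r>0,\qquad \chi(0)=\frac1{\min(\alpha,2)}-1.$$

Both proofs are in Appendix C. Linear speed-up corresponds to $\chi=-1/2$. In regime (1), it holds if and only if $\Lambda(2)\le0$. Table 1 summarizes the results.

| Tail index of SGD | Convergence for large $H$ | Tails as $r$ grows from $0$ | Error when $\log N=o(H)$ |
|---|---|---|---|
| $2<\alpha<\infty$ | for all $N$ | lighter | $N^{-1/2+o(1)}$ |
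| $1<\alpha<2$ | for all $N$ | lighter | $N^{-(1-1/\alpha)+o(1)}$ |
| $\alpha<1$ | fails for $r_-<r<r_+$ | heavier | $N^{1/\alpha-1+o(1)}$, growing with $N$ |

*Table 1: FedAvg with identical clients, when SGD and gradient descent both converge.*

## 6 FINITE DATA SETS AND NON-QUADRATIC LOSSES

**Finite Data Sets.** Suppose that identical clients sample from a finite data set, with any batch size. Then $A$ takes finitely many values, and A2 fails. Since these values are symmetric, $\mathbb R^d$ is an orthogonal sum of minimal subspaces invariant under all of them. Let $\psi_j$ be the function $\psi$ of the $j$-th subspace. Directions annihilated by all the data have $\psi_j=0$.

**Theorem 6 (Finite Data Sets).** *Let the clients be identical, and let $A$ take finitely many values. For Lebesgue-almost every $\gamma>0$, if $H\to\infty$ and $(\log N)/H\to r\in(0,\infty)$, then*
$$\lambda_{N,H}/H\longrightarrow\max_j\psi_j(r).$$

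The proof is in Appendix D. Some step sizes must be excluded. If $A$ is uniform on $\{0,2\}$, $\gamma=1$ and $N$ is even, then $M=0$ with positive probability. Hence $\lambda_{N,H}=-\infty$, whereas $\psi(r)=-r/2$.

**Non-Quadratic Losses.** Consider sample losses $F_c^z$, possibly non-convex, and a point $\theta^\star$ such that, for all $\theta$,
$$\|\nabla F_c^z(\theta)-A_c^z(\theta-\theta^\star)\|\le Q_c^z\min(\|\theta-\theta^\star\|,\|\theta-\theta^\star\|^2).$$

**Proposition 3 (Interpolating Minimizers).** *Suppose that the matrices $A_c^z$ satisfy A1 and A2, and that the $Q_c^z$ have moments of all orders. Define $\lambda_{N,H}$ from the $A_c^z$.*

*(a) If $\lambda_{N,H}<0$, then $\mathbb P(\theta_t\to\theta^\star)$ tends to $1$ as $\theta_0\to\theta^\star$.*

*(b) If $\lambda_{N,H}>0$, then almost surely the iterates do not converge to $\theta^\star$, unless they hit it exactly.*

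We prove this in Appendix E. With Theorem 3, it shows that FedAvg can reject a minimizer that attracts both SGD and gradient descent at the same step size.

## 7 CONCLUSION

We expressed the Lyapunov exponent of FedAvg through the moment exponents of its clients. For identical clients, two thresholds on the tail index of SGD emerge. Averaging preserves convergence above index one, and gives a linear speed-up above index two.

Our results are informative for large $H$. They do not decide the critical cases, and we did not track the dependence of the constants on $d$ and $\gamma$. Heterogeneous finite data sets and methods with control variates remain open.

# Supplementary Materials

## A Analysis of the Lyapunov Exponent

### A.1 Dichotomy – Proof of Proposition 1

By Furstenberg and Kesten (1960), both $\frac1t\log\|P_t\|$ and $\frac1t\log\|M_1\cdots M_t\|$ converge almost surely to $\lambda_{N,H}$.

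If the limit is negative, the series $\sum_{t\ge1}M_1\cdots M_{t-1}q_t$ converges. Its $t$-th partial sum has the law of $\theta_t-P_t\theta_0$, and $P_t\theta_0\to0$. The law of the series is therefore the limit law and the unique stationary distribution.

If the limit is positive, draw $\theta_0$ uniformly in a ball, independently of the data. Given the data, the event $\|\theta_t\|\le\|P_t\|/t^2$ confines $\theta_0$ to a slab of width $2/t^2$. The Borel–Cantelli lemma and Fubini's theorem conclude. ∎

### A.2 Preliminary Lemmas

We use the following case of Rudelson and Vershynin (2015, Corollary 1.4).

**Lemma 1.** *Let $X_1,\dots,X_N$ be independent, with $\mathcal L(X_c,z)\le p$ for all $c$. If $\sum_cw_c^2=1$, then $\mathcal L(\sum_cw_cX_c,z)\le C_0p$, where $C_0$ is an absolute constant.*

Below, $u$ and $v$ denote unit vectors. By A2,
$$\mathbb E|\langle u,Gv\rangle|^{-\beta/2}\le C,\qquad\mathbb E\log^-|\langle u,Gv\rangle|\le C.\tag{2}$$
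Set $W(v)=(\sum_c\|\Pi_{c,H-1}v\|^2)^{1/2}$, and let $\mathcal G$ be generated by the first $H-1$ local steps of all clients. Applying Lemma 1 to the last step gives
$$\mathbb E\Big[\big(W(v)/|\langle u,NMv\rangle|\big)^{\beta/2}\ \Big|\ \mathcal G\Big]\le C.\tag{3}$$
Finally, if $u$ is a top right singular vector of a matrix $B$, then for every vector $w$,
$$\|BGw\|\ge\|B\|\,|\langle u,Gw\rangle|.\tag{4}$$

The next two lemmas concern one client, whose index we omit. Their constants are uniform over the clients, and locally uniform in $\gamma\in(0,\infty)$. Write $k_n(s)=\log\mathbb E\|\Pi_n\|^s$ and $Y_n=\log\|\Pi_nv\|$.

**Lemma 2 (Moments of Products).** *Fix $p\ge3$. For $0\le s\le p$ and $n\ge0$, with $C$ depending on $p$,*
$$|\Lambda(s)|\le Cs,\qquad|k_n(s)-n\Lambda(s)|\le Cs,\qquad|\log\mathbb Ee^{sY_n}-n\Lambda(s)|\le Cs.$$
*Moreover, $\Lambda(s)/s\downarrow\lambda$ as $s\downarrow0$, $|\mathbb EY_n-n\lambda|\le C$, and $k_n\le Cn$ on $[-\beta/2,3]$.*

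*Proof.* The sequence $k_n(s)$ is subadditive, so $k_n(s)\ge n\Lambda(s)$ and $\Lambda(s)\le k_1(s)\le Cs$. Apply (4), (2) and Jensen's inequality to the matrix that separates two blocks of lengths $n$ and $n'$. This gives
$$k_{n+n'+1}(s)\ge k_n(s)+k_{n'}(s)-Cs.$$
Iterating yields $(n+1)\Lambda(s)\ge k_n(s)-Cs$. The case $n=0$ gives $\Lambda(s)\ge-Cs$, and the first two bounds follow.

The same argument applied to the first matrix shows that $k_{n-1}(s)-Cs\le\log\mathbb Ee^{sY_n}\le k_n(s)$. This is the third bound. Dividing by $s$ and letting $s\downarrow0$ proves the claims on $\lambda$. Finally, (2) gives $\mathbb Ee^{-\beta Y_n/2}\le C^n$, and $k_n$ is convex. ∎

**Lemma 3 (Concentration).** *We have $\mathbb E(Y_n-\mathbb EY_n)^4\le Cn^2$. For $0\le s\le2$, we have $s\lambda\le\Lambda(s)\le s\lambda+Cs^2$.*

*Proof.* Let $v_h=\Pi_hv/\|\Pi_hv\|$ and $e_n(v)=\mathbb E\log\|\Pi_nv\|$. The increments of the Doob martingale of $Y_n$ are
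$$D_h=\log\|G_hv_{h-1}\|+e_{n-h}(v_h)-e_{n-h+1}(v_{h-1}).$$
By Lemma 2,
$$\big|D_h-\log\|G_hv_{h-1}\|\big|\le C.\tag{5}$$
By A1 and (2), $e^{\beta|D_h|/2}$ has conditional expectation at most $C$. Hence
$$\log\mathbb Ee^{s(Y_n-\mathbb EY_n)}\le Cns^2\qquad\text{for }|s|\le\beta/4.$$
Taking $s=\pm\beta/(4\sqrt n)$ bounds the fourth moment. Dividing by $n$ gives the upper bound on $\Lambda$ for $s\le\beta/4$, and Lemma 2 extends it to $s\le2$. The lower bound is part of Lemma 2. ∎

The map $y\mapsto\sum_ce^{-J_c(y)}$ is continuous and non-increasing, and tends to $0$ at $+\infty$. Since $J_c(H\lambda_c)=0$, the number $y_\star$ exists and $y_\star\ge H\max_c\lambda_c$.

### A.3 Upper Bound on the Fluctuations

**Lemma 4.** *Let $\Delta=\|NM-\Gamma\|$. Then $\mathbb E(\log\Delta-y_\star)_+\le C\sqrt H$.*

*Proof.* Let $s_0=H^{-1/2}$ and $s_c'=\max(s_c,s_0)$. If $s_c<s_0$, then Lemma 3 and $y_\star\ge H\lambda_c$ give
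$$H\Lambda_c(s_0)-s_0y_\star\le s_c(H\lambda_c-y_\star)+C\le-J_c(y_\star)+C.$$
Fix $y\ge y_\star$, and set $\epsilon_c=e^{-s_c'y}\,\mathbb E\|\Pi_{c,H}\|^{s_c'}$. By Lemma 2 and the definition of $y_\star$,
$$\epsilon:=\sum_c\epsilon_c\le Ce^{-s_0(y-y_\star)}.$$

Truncate by setting $\tilde\Pi_c=\Pi_{c,H}\mathbf 1\{\|\Pi_{c,H}\|\le e^y\}$. Comparing powers of $e^{-y}\|\Pi_{c,H}\|$ on each side of $1$ gives four bounds:

- $\mathbb P(\tilde\Pi_c\ne\Pi_{c,H})\le\epsilon_c$;
- $\mathbb E\|\tilde\Pi_c\|^2\le e^{2y}\epsilon_c$, because $s_c'\le2$;
- $\|\mathbb E\tilde\Pi_c\|\le e^y\epsilon_c$ if $s_c<1$, because then $s_c'\le1$;
- $\|\mathbb E\tilde\Pi_c-\mathbb E\Pi_{c,H}\|\le e^y\epsilon_c$ if $s_c\ge1$.

The last two imply $\|\sum_c\mathbb E\tilde\Pi_c-\Gamma\|\le e^y\epsilon$. If $\epsilon\le1$, Chebyshev's inequality in Frobenius norm gives $\mathbb P(\Delta>2e^y)\le(1+d)\epsilon$. This bound is trivial if $\epsilon>1$. Integrating over $y\ge y_\star$ proves the lemma. ∎

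### A.4 Lower Bound on the Fluctuations

**Lemma 5.** *For every unit vector $v$, $\mathbb E(y_\star-\log W(v))_+\le C\sqrt{H\log(2H)}$.*

*Proof.* Write $W=W(v)$ and $Y^c=\log\|\Pi_{c,H-1}v\|$.

**A crude bound.** Taking $s=2$ in $J_c$ gives $y_\star\le\frac12\log N+CH$. By the AM–GM inequality, $\log W\ge\frac12\log N+\frac1N\sum_cY^c$. Hence
$$\mathbb E(y_\star-\log W)_+^2\le CH^2.\tag{6}$$
We may therefore assume that $H$ is larger than any given constant.

Let $R=C_1\sqrt{H\log H}$, where the constant $C_1$ is chosen large below. Suppose that some client has $H\lambda_c\ge y_\star-4R$. Since $\log W\ge Y^c$, Lemmas 2 and 3 bound the expectation by $4R+C\sqrt H$. From now on, we assume that $H\lambda_c<y_\star-4R$ for all $c$.

**Blocks.** Fix a client and omit its index. Let $\ell=\lfloor\sqrt H\rfloor$, and write $H-1=m(\ell+1)+j$ with $0\le j\le\ell$. Split the first $H-1$ steps into $m$ blocks of length $\ell$, each preceded by one step, followed by $j$ final steps. We call the $m+j$ steps outside the blocks *connectors*.

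Let $B_1,\dots,B_m$ be the products over the blocks, and $S=\sum_i\log\|B_i\|$. Apply (4) and (2) to each connector in turn, with $B=\mathrm{Id}$ for the final ones. We obtain
$$Y\ge S-\Xi,\qquad\Xi\ge0,\qquad\mathbb E[\Xi\mid B_1,\dots,B_m]\le C\sqrt H.\tag{7}$$
The cumulant generating function of $S$ is $K=mk_\ell$. By Lemma 2, for $C_1$ large and $0\le s\le2$,
$$|K(s)-H\Lambda(s)|\le Cs\sqrt H\le sR/2.$$

**Choice of the tilt.** Set $y=y_\star-2R$. Let $s$ maximize $sy-K(s)$ on $[0,2]$, and let $\tilde J$ be the maximum. Then
$$\tilde J\le J(y_\star)-\tfrac32sR.\tag{8}$$
Let $E=y-H\lambda$, so that $E\ge2R$. Since $\Lambda(s)\ge s\lambda$, we have $\tilde J\le\frac54sE$. Now test the maximum at $s_1=R/(2CH)$, where $C$ is the constant of Lemma 3. This value is at most $2$ for large $H$, and it gives $\tilde J\ge s_1(E-R)\ge s_1E/2$. Therefore
$$s\ge\delta R/H,\tag{9}$$
with $\delta$ independent of $C_1$.

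Let $\mathbb Q$ have density $e^{sS-K(s)}$ with respect to $\mathbb P$. Under $\mathbb Q$, the blocks are i.i.d., the connectors keep their law, and (7) still holds. Since $s>0$, the mean $\mathbb E_{\mathbb Q}S=K'(s)$ equals $y$ if $s<2$, and is at most $y$ if $s=2$.

**A local estimate.** Let $X=\log\|B_1\|-\mathbb E_{\mathbb Q}\log\|B_1\|$, and let $\sigma^2$ be its variance under $\mathbb Q$. By Lemma 2, $\mathbb E_{\mathbb Q}e^{\beta|X|/2}\le e^{C\ell}$. Hence $\mathbb Q(|X|>C\ell+z)\le e^{-\beta z/2}$ for $z\ge0$, which implies
$$\sigma\le C\ell,\qquad\mathbb E_{\mathbb Q}|X|^3\le C\ell\sigma^2+C.$$
We claim that, for a large enough constant $C_2\ge2$,
$$\mathbb Q(|S-K'(s)|\le C_2\ell)\ge\delta/\sqrt m.$$
If $\sigma\sqrt m\le C_2\ell/2$, this follows from Chebyshev's inequality. Otherwise $\sigma\ge1$, and the Berry–Esseen theorem bounds the probability from below by $(\delta C_2-C)\ell/(\sigma\sqrt m)$. Since $\sigma\le C\ell$, the claim follows.

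Combining the claim with (7), for $C_1$ large, the event
$$\{|S-K'(s)|\le R/2,\ \ Y\ge S-R/2\}$$
has $\mathbb Q$-probability at least $\delta H^{-1/4}$.

**Counting large clients.** Let $Z_c=\min(1,e^{2(Y-y+R)})$. On the event above, $S-y\le R/2$, and we claim that $Z_ce^{-s(S-y)}\ge e^{-sR/2}$. If $S-y\ge-R/2$, this holds because $Z_c=1$. Otherwise $s=2$, and it holds because $Z_c\ge e^{2(S-y)+R}$.

Changing measure and using (8) and (9), we get, for $C_1$ large,
$$\mathbb EZ_c\ge\delta H^{-1/4}e^{-\tilde J-sR/2}\ge\delta H^{-1/4}e^{\delta C_1^2\log H}e^{-J_c(y_\star)}\ge He^{-J_c(y_\star)}.$$
The $Z_c$ are independent and lie in $[0,1]$, and their sum has mean at least $H$. By Chebyshev's inequality, the sum is at least $1$ with probability at least $1-4/H$. In that case, $\log W\ge y_\star-3R$. By (6) and the Cauchy–Schwarz inequality, the complementary event contributes at most $C\sqrt H$. ∎

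### A.5 Proof of Theorem 1 and Corollary 1

**Upper bound.** We have $\|NM\|\le(\|\Gamma\|+e^{y_\star})\max(1,\Delta e^{-y_\star})$. By Lemma 4,
$$\lambda_{N,H}\le\mathbb E\log\|M\|\le\Psi_{N,H}+C\sqrt H.$$

**Lower bound.** Since $\Gamma$ is symmetric, it has a unit eigenvector $u$ with eigenvalue $\pm\|\Gamma\|$. We follow the coordinate of the product along $u$.

Fix a unit vector $v$, and let $X=\langle u,NMv\rangle$. Then $\|\Gamma\|\,|\langle u,v\rangle|\le|X|+\Delta$, so
$$\log\frac{\|\Gamma\|\,|\langle u,v\rangle|+e^{y_\star}}{|X|}\le\log3+\log^+\frac{\Delta}{e^{y_\star}}+\log^+\frac{e^{y_\star}}{W(v)}+\log^+\frac{W(v)}{|X|}.$$
The expectations of the last three terms are bounded by Lemma 4, Lemma 5 and (3), respectively. Since $|\langle u,v\rangle|\le1$, this gives
$$\mathbb E\log|\langle u,Mv\rangle|\ge\log|\langle u,v\rangle|+\Psi_{N,H}-C\sqrt{H\log(2H)}.$$
By homogeneity, the inequality holds for every non-zero $v$. Apply it conditionally to $v=P_{t-1}u$. By induction,
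$$\mathbb E\log\|P_t\|\ge\mathbb E\log|\langle u,P_tu\rangle|\ge t\big(\Psi_{N,H}-C\sqrt{H\log(2H)}\big),$$
which proves Theorem 1. ∎

**Proof of Corollary 1.** If $s_c\ge1$, then $H\log\rho_c\le H\Lambda_c(s_c)/s_c\le y_\star$, because $J_c\ge0$. Thus $\|\Gamma\|\le Ne^{y_\star}$, and $|\Psi_{N,H}-y_\star|\le\log(2N)$. By Lemma 3, for every $s\in(0,1]$,
$$H\max_c\lambda_c\le y_\star\le H\max_c\lambda_c+CHs+(\log N)/s.$$
Take $s=\min(1,\sqrt{\log(2N)/H})$ and apply Theorem 1. ∎

## B Identical Clients

### B.1 Phase Diagram – Proof of Theorem 2

Since $\Lambda$ is convex, the sublevel sets of $\phi_r$ are intervals. For $r>0$, let $s_\star$ minimize $\phi_r$ on $(0,2]$. If $s_\star\ge1$, then $\inf_{s\le1}\phi_r(s)=\phi_r(1)=\Lambda(1)\ge\log\rho$. It follows that
$$\psi(r)=\begin{cases}\phi_r(s_\star)&\text{if }s_\star<1,\\ \max(\log\rho,\phi_r(s_\star))&\text{if }s_\star\ge1.\end{cases}\tag{10}$$

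Let $N\ge2$ and $r=(\log N)/H$. The equation $J(y_\star)=\log N$ means that
$$y_\star=\min_{0<s\le2}\frac{H\Lambda(s)+\log N}s,\tag{11}$$
and that $s_c$ attains this minimum. Hence $s_c$ minimizes $\phi_r$, and (10) gives $|\Psi_{N,H}-H\psi(r)|\le\log2$. For $N=1$, we have $y_\star=H\lambda$, $\Gamma=0$ and $\psi(0)=\lambda$. The estimate now follows from Theorem 1.

Clearly $\psi\le\Lambda(1)$. Let $a$ be a subgradient of $\Lambda$ at $1$, and set $r_1=a-\Lambda(1)\ge0$. For all $s>0$,
$$\Lambda(s)+(1-s)r_1\ge s\Lambda(1),\tag{12}$$
so $\psi(r_1)=\Lambda(1)$. For $r\ge r_1$, the first term in the definition of $\psi$ equals $\Lambda(1)$. Since $\phi_r(2)\to-\infty$ as $r\to\infty$, we get $\psi(r)\to\log\rho$. ∎

### B.2 Threshold – Proof of Theorem 3

If $\alpha>1$, then $\Lambda(1)<0$. By Lemma 2, $\mathbb E\|M\|\le Ce^{H\Lambda(1)}<1$ for large $H$. This proves (a).

If $\alpha<1$, then $\Lambda(1)>0$ by convexity. Also $r_->0$, because $\lambda<0$. By (12), $r_-\le r_1$ and $r_+\ge r_1+2\Lambda(1)$. We treat the three ranges of $r$.

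- For $r\le r_--\epsilon$, one fixed $s<1$ gives $\psi(r)\le\phi_{r_--\epsilon}(s)<0$.
- For $r\ge r_++\epsilon$, one fixed $s>1$ gives $\psi(r)\le\max(\log\rho,\phi_{r_++\epsilon}(s))<0$.
- On the compact set $[r_-+\epsilon,r_+-\epsilon]\times[0,2]$, the function $(r,s)\mapsto\Lambda(s)+(1-s)r$ is continuous and positive. So $\psi$ is bounded below by a positive constant on this range.

Theorem 2 concludes in each case. ∎

### B.3 Gaussian Features – Proof of Proposition 2

By Lemma 2, $\lambda$ and $\Lambda(1)$ are locally uniform limits of continuous functions of $\gamma$. Hence they are continuous. For small $\gamma$, we have $\sup_v\mathbb E\|Gv\|^2<1$, so both are negative. For large $\gamma$, both are positive, because A2 gives $\mathbb E\log|\langle v,Gv\rangle|\ge\log\gamma-C'$ with $C'$ independent of $\gamma$ and $v$.

**We have $\log\rho<\Lambda(1)$.** Let $u$ be a unit eigenvector of $\mathbb EG$ with eigenvalue $\pm\rho$. For every unit $v$, the variable
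$$\langle u,Gv\rangle=\langle u,v\rangle-\gamma\langle u,x\rangle\langle v,x\rangle$$
takes both signs with positive probability. By compactness, $\mathbb E|\langle u,Gv\rangle|\ge\rho|\langle u,v\rangle|+\delta$. Iterating gives $\mathbb E|\langle u,\Pi_nu\rangle|\ge(\rho+\delta)^n$.

**We have $\lambda<\Lambda(1)$.** Since $\|Gv\|\ge\gamma\langle v,x\rangle^2-1$, this norm exceeds any fixed level with probability bounded below uniformly in $v$. By (5), $\mathbb ED_h^2\ge\delta$, so $\operatorname{Var}Y_n\ge\delta n$. Lemma 3 and Hölder's inequality then give
$$\mathbb E|Y_n-\mathbb EY_n|\ge\delta\sqrt n.\tag{13}$$
Thus $\mathbb Ee^{Y_n-\mathbb EY_n}\to\infty$. By Lemma 2, this quantity is at most $Ce^{n(\Lambda(1)-\lambda)}$, which proves the claim.

**Part (a).** Let $\gamma_1$ be the infimum of the step sizes with $\Lambda(1)>0$. At $\gamma_1$ we have $\Lambda(1)=0$, hence $\lambda<0$ and $\rho<1$. These two inequalities persist in a neighborhood of $\gamma_1$. That neighborhood meets the open set where $\Lambda(1)>0$.

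**Part (b).** Let $\gamma_0$ be the first zero of $\lambda$. Let $Y,Y'$ be independent copies of $Y_{H-1}$. By (3) and (13), uniformly in $v$ and in $\gamma$ near $\gamma_0$,
$$\mathbb E\log\|Mv\|\ge\mathbb E\max(Y,Y')-C\ge(H-1)\lambda+\delta\sqrt{H-1}-C.$$
The right side is therefore a lower bound on $\lambda_{2,H}$. It is positive if we first take $H$ large, and then $\gamma<\gamma_0$ close to $\gamma_0$. ∎

## C Analysis of the Stationary Distribution

We use the following inequalities for independent random vectors or matrices (Petrov, 1995):
$$\mathbb E\Big\|\sum_cX_c\Big\|^p\le C\sum_c\mathbb E\|X_c\|^p+C\,\mathbf 1_{p>2}\Big(\sum_c\mathbb E\|X_c\|^2\Big)^{p/2}.\tag{14}$$
For $p\le1$, this is subadditivity. For $p>1$, the $X_c$ must be centered, and these are the von Bahr–Esseen and Rosenthal inequalities.

### C.1 Tail Index – Proof of Theorem 4

Let $g(s)=\Lambda(s)+(1-s)r$. This function is convex. Since $\psi(r)<0$, the interval $\{g<0\}$ meets $(0,2]$. Its right endpoint is $\alpha(r)$.

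**Finite moments.** Take $p$ with $g(p)<0$. If $p>2$, then $g(2)<0$ by convexity. If $p>1$, then $\rho<1$. Indeed, if $\rho\ge1$, the condition $\psi(r)<0$ forces $g(s)<0$ for some $s\le1$. Convexity would then give $\log\rho\le g(1)<0$, a contradiction.

Apply (14) to $M$ if $p\le1$, and to $M-\mathbb EM$ otherwise. With Lemma 2, this gives
$$\mathbb E\|M\|^p\to0.\tag{15}$$
So for large $H$, FedAvg converges and the series of Appendix A.1 converges in $L^p$.

**Infinite moments.** Take $p>\alpha(r)$, so that $g(p)>0$, and take $s<p$ with $g(s)<0$. Let $X_c=\|\Pi_{c,H-1}v\|/N$. By Lemma 2, uniformly in $v$, we have $N\mathbb EX_1^s\to0$ and $N\mathbb EX_1^p\to\infty$. Restricting to the event that exactly one $X_c$ exceeds $1$ gives
$$\mathbb E\max_cX_c^p\ge N(\mathbb EX_1^p-\mathbb EX_1^s)(1-N\mathbb EX_1^s)\to\infty.$$
By (3) and Jensen's inequality, $\inf_v\mathbb E\|Mv\|^p\ge2$ for large $H$.

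Run FedAvg with the same data from independent points $\theta_0,\theta_0'\sim\pi_{N,H}$. Then
$$\mathbb E\|\theta_t-\theta_t'\|^p\ge2^t\,\mathbb E\|\theta_0-\theta_0'\|^p.$$
If $\pi_{N,H}$ had a finite $p$-th moment, the left side would be bounded in $t$. Then $\pi_{N,H}$ would be a point mass, which A3 excludes. ∎

### C.2 Speed-Up – Proof of Theorem 5

Translate so that $\theta^\star=0$, which gives $\mathbb Eb=0$.

**Upper bound.** The additive term of one round is $q=\frac1N\sum_cq^c$, where the variables
$$q^c=\gamma\sum_{h=1}^HG_{c,H}\cdots G_{c,h+1}b_{c,h}$$
are independent and centered. Fix $s\in(0,2]$. By Lemma 2, $\mathbb E\|q^c\|^s\le CH^2e^{H\Lambda(s)_+}$. If $\Lambda(s)<0$, summing a geometric series shows that $\mathbb E\|q^c\|^s$ is bounded in $H$.

By (15) and Jensen's inequality, there is $p\le\min(s,1)$ such that $\mathbb E\|M\|^p\le1/2$ for large $H$. The series representation and (14) give
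$$\mathbb E\|\theta\|^p\le2\,\mathbb E\|q\|^p\le C\big(N^{1-s}\,\mathbb E\|q^c\|^s\big)^{p/s}.$$
Now apply Markov's inequality. For $r>0$, optimize over $s$. For $r=0$, let $s\uparrow\min(\alpha,2)$.

**Lower bound.** Fix $\kappa>0$ with $\kappa r<1$. Let $n+1=\lceil\kappa\log N\rceil$, which is eventually at most $H$. View $\theta$ as the output of a round started from $\pi_{N,H}$. Condition on everything except the samples $(A_c,b_c)$ of local step $H-n$. For a unit vector $u$,
$$\langle u,\theta\rangle=a-\frac\gamma N\sum_c\langle B_c^\top u,\,A_cx_c-b_c\rangle.$$
Here $B_c$ is the product of the last $n$ matrices of client $c$, and $x_c$ is its iterate before step $H-n$. The quantities $a$, $B_c$ and $x_c$ are fixed by the conditioning.

Let $W^2=\sum_c\|B_c^\top u\|^2$. By A3 and Lemma 1, $\mathbb P(\|\theta\|\le zW/N)\le Cz^\beta$. The matrix $B_c^\top$ has the law of $\Pi_n$, so Lemma 5 applies with $n+1$ in place of $H$. With (11), it gives
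$$\frac{\log\|\theta\|}{\log N}\ge\inf_{0<s\le2}\frac{1+\kappa\Lambda(s)}s-1-o(1)\qquad\text{in probability}.$$
The function under the infimum is quasi-convex in $s$. It is affine in $\kappa$, with slope bounded uniformly in $s$. For $r>0$, Sion's minimax theorem shows that the supremum of the right side over $\kappa<1/r$ is $\chi(r)$. For $r=0$, every $\kappa$ is allowed, so we obtain $\chi(r')$ for all $r'>0$. Finally, $\chi(r')\to\chi(0)$ as $r'\downarrow0$, since $\Lambda$ is non-positive up to $\alpha$ and positive beyond it. ∎

## D Finite Data Sets – Proof of Theorem 6

The exponent of a block diagonal product is the largest exponent of its blocks. We may thus assume that the values of $G$ have no common non-trivial invariant subspace. If $G$ is deterministic, then $d=1$ and $\lambda_{N,H}/H=\log\rho=\psi(r)$. We assume from now on that $G$ is random.

Exclude the finitely many $\gamma$ for which some value of $G$ has two eigenvalues, equal or not, that sum to zero. Each value of $G$ is then invertible, and is a polynomial in $G^2$. In particular, $|\Lambda(s)|\le Cs$. In this appendix, constants may depend on the data, on $r$ and on $\epsilon$.

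**Step 1: a weak small-ball property.** Let $V_n\ne\{0\}$ be the linear span of the differences between values of $\Pi_n$. For each value of $G$, the space $V_{n+1}$ contains $GV_n$ and $V_nG$. The dimensions are therefore constant from some $n_1$ on, and
$$V_{n_1+2j}=G^{2j}V_{n_1}=V_{n_1}G^{2j}.$$
Left and right multiplication by $G^2$ are positive definite operators. Under the powers of such an operator, any subspace converges to an invariant subspace, by the power method on an exterior power. So $V_{n_1+2j}$ converges to a space $V_\infty\ne\{0\}$, which does not depend on $G$. It is stable under left and right multiplication by every $G^2$, hence by every $G$.

The common kernel of $V_\infty$ is a proper invariant subspace, so it is zero. For $v\ne0$, the space $V_\infty v$ is then non-zero and invariant, so it is $\mathbb R^d$. By compactness, there is $n_0$ such that $\langle u,V_{n_0}v\rangle\ne\{0\}$ for all unit $u,v$. Since $\Pi_{n_0}$ takes finitely many values, compactness gives $\delta_0>0$ with
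$$\mathcal L(\langle u,\Pi_{n_0}v\rangle,\delta_0)\le1-\delta_0\qquad\text{for all unit }u,v.\tag{16}$$

**Step 2: upper bound.** Let $s_\star$ minimize $\phi_r$ on $(0,2]$, and set $x_\star=(\Lambda(s_\star)+r)/s_\star$. Let $\Gamma=N(\mathbb EG)^H$ if $s_\star\ge1$, and $\Gamma=0$ otherwise. By (10),
$$(\|\Gamma\|+e^{Hx_\star})/N=e^{H(\psi(r)+o(1))}.\tag{17}$$
By (14), $\Delta=\|NM-\Gamma\|$ satisfies $\mathbb E\Delta^{s_\star}\le e^{H(s_\star x_\star+o(1))}$. Hence
$$\lambda_{N,H}\le s_\star^{-1}\log\mathbb E\|M\|^{s_\star}\le H(\psi(r)+o(1)).$$
Fix $\epsilon>0$ and let $L=e^{H(x_\star-\epsilon)}$. By Markov's inequality, $\mathbb P(\Delta>e^{2\epsilon H}L)\le e^{-\delta H}$ for large $H$.

**Step 3: many clients are large.** For a unit vector $v$, let
$$Z=\sum_c\min\big(1,\|\Pi_{c,H-n_0}v\|^2/L^2\big).$$
For one client, split the steps into $m=\lfloor(H-n_0)/(\ell+n_0)\rfloor$ blocks of a fixed length $\ell$, each preceded by $n_0$ connecting steps. The number of remaining steps is bounded. Let $S$ be the sum of the logarithms of the norms of the blocks. By (4) and (16), given the blocks, with probability at least $\delta_0^m$,
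$$\|\Pi_{H-n_0}v\|\ge C_\ell^{-1}\delta_0^me^S.$$
The terms of $S$ are bounded and i.i.d. Cramér's theorem, Varadhan's lemma and the minimax theorem give, for every $x$,
$$\tfrac1m\log\mathbb E\min(1,e^{2(S-mx)})\to\min_{0\le s\le2}\{k_\ell(s)-sx\}.$$
Take $x=(\ell+n_0)(x_\star-\epsilon)$, and use $k_\ell\ge\ell\Lambda$. Uniformly in $v$,
$$\liminf\tfrac1H\log\mathbb EZ\ge\min_{0\le s\le2}\{r+\Lambda(s)-sx_\star+s\epsilon\}-C/\ell.$$
The expression in braces is at least $s\epsilon$, and equals $r$ at $s=0$. Its minimum is therefore positive. For $\ell$ large, we get $\mathbb EZ\ge2e^{\delta H}$. By Chebyshev's inequality, $Z\ge e^{\delta H}$ except with probability $Ce^{-\delta H}$.

**Step 4: growth with high probability.** The Kolmogorov–Rogozin inequality (Petrov, 1995) states that, for independent $X_c$ and $0<L_c\le L$,
$$\mathcal L\Big(\sum_cX_c,L\Big)\le CL\Big(\sum_cL_c^2\big(1-\mathcal L(X_c,L_c)\big)\Big)^{-1/2}.$$
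Choose $u$ as in Appendix A.5, and let $X=\langle u,NMv\rangle$. Condition on the first $H-n_0$ steps, and take $L_c=\min(L,\delta_0\|\Pi_{c,H-n_0}v\|)$. By (16), the conditional probability of $|X|\le L$ is at most $C/\sqrt Z$.

So, except with probability $Ce^{-\delta H}$, we have $|X|\ge L$ and
$$\|\Gamma\|\,|\langle u,v\rangle|+e^{Hx_\star}\le|X|+\Delta+e^{\epsilon H}L\le3e^{2\epsilon H}|X|.$$
Fix a number of rounds $T$. Use $|X|\ge L$ in the first round, and the last display with (17) in the others. For large $H$ and every unit $v$, with probability at least $1-CTe^{-\delta H}$,
$$\log\|P_Tv\|\ge(T-1)H(\psi(r)-3\epsilon)-CH.\tag{18}$$

**Step 5: the exceptional event.** As a function of $\gamma$, $\det M$ is a polynomial of degree at most $dH$ that equals $1$ at $0$. Write it as $\prod_{i=1}^{dH}(1-\gamma z_i)$, with $z_i\in\mathbb C$. On a bounded interval $I$, the integral $\int_I|1-\gamma z|^{-1/2}\,\mathrm d\gamma$ is bounded uniformly in $z\in\mathbb C$. By Hölder's inequality,
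$$\int_I\mathbb E|\det M|^{-1/(2dH)}\,\mathrm d\gamma\le C_I.$$
Sum over $N$ and $H$ with weights $(NH)^{-2}$. For almost every $\gamma$, we obtain
$$\mathbb E|\det M|^{-1/(2dH)}\le C(NH)^2\qquad\text{for all }N,H.$$
For such $\gamma$, the bound $\|M^{-1}\|\le C^H/|\det M|$ shows that $\log^+\|M^{-1}\|$ has $L^2$ norm at most $CH\log(2NH)\le CH^2$.

Now $\log\|P_Tv\|\ge-\sum_{t\le T}\log^+\|M_t^{-1}\|$. By the Cauchy–Schwarz inequality, the event where (18) fails costs only $o(1)$ in expectation. Since $\lambda_{N,H}\ge\frac1T\inf_v\mathbb E\log\|P_Tv\|$, we conclude that
$$\liminf\lambda_{N,H}/H\ge(1-1/T)(\psi(r)-3\epsilon)-C/T.$$
Let $T\to\infty$, and then $\epsilon\to0$. ∎

## E Non-Quadratic Losses – Proof of Proposition 3

Set $\theta^\star=0$. Here $N$ and $H$ are fixed, and constants may depend on them. For each $k$, induction over the local steps gives
$$\max_{t\le k}\|\theta_t\|\le\Xi\|\theta_0\|,\qquad\|\theta_k-P_k\theta_0\|\le\Xi\|\theta_0\|^2.$$
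The variable $\Xi$ is a polynomial in the sampled values of $\|A_c^z\|$ and $Q_c^z$, so it has moments of all orders.

**Part (a).** Choose $k$ and $\eta\in(0,1]$ with $\mathbb E\|P_k\|^\eta<1$. There are then $\epsilon>0$ and $\varrho<1$ such that $\mathbb E\|\theta_k\|^\eta\le\varrho\|\theta_0\|^\eta$ whenever $\|\theta_0\|\le\epsilon$. The process $\varrho^{-j}\|\theta_{jk}\|^\eta$, stopped on leaving this ball, is a non-negative supermartingale.

With probability at least $1-(\|\theta_0\|/\epsilon)^\eta$, the points $\theta_{jk}$ never leave the ball and tend to $0$ geometrically. The intermediate iterates also tend to $0$, because i.i.d. copies of $\Xi$ grow subexponentially.

**Part (b).** By (2) and (3), $\mathbb E|\langle u,Mv\rangle|^{-\beta/2}$ is bounded over unit $u,v$. By (4),
$$\mathbb E\log\|P_kv\|\ge(k-1)\lambda_{N,H}-C.$$
We can therefore choose $k$ and $b>0$ such that $\zeta(v)=\min(\log(\|P_kv\|/2),b)$ has mean at least $1$ for every unit $v$.

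Consider $k$ rounds started at $\theta\ne0$, with direction $v$. Call this period *bad* if $\Xi\|\theta\|>\|P_kv\|/2$. By the Markov and Cauchy–Schwarz inequalities, a period is bad with probability at most $C\|\theta\|^{\beta/4}$. In any other period, $\log\|\theta\|$ increases by at least $\zeta(v)$.

Start in the punctured ball of radius $\epsilon$. Stop the chain $(\theta_{jk})_j$ after its first bad period, or when it first exits the ball. From a point with $\epsilon e^{-i-1}<\|\theta\|\le\epsilon e^{-i}$, the sum of the successive $\zeta$ is at most $i+1+b$ up to the stopping time. By optional stopping, the expected number of remaining periods is at most $i+1+b$.

Hence the chain stops almost surely, and the probability that it meets a bad period is at most
$$C\sum_{i\ge0}(i+1+b)(\epsilon e^{-i})^{\beta/4}.$$
For small $\epsilon$, this is at most $1/2$. So from every point of the punctured ball, the chain exits with probability at least $1/2$. By Lévy's zero–one law, it almost surely does not remain in the punctured ball from some time on. ∎
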